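\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{claim*}{Claim}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HR}{\Pi^{\mathrm{HR}}}
\newcommand{\MR}{\Pi^{\mathrm{MR}}}

\title{Markov Policies under Stochastic Execution Delay:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov decision process (MDP), the state-action distributions of any policy can be reproduced by a policy that reads only the time and the current state. The main theorem of Valensi, Derman, Mannor and Dalal (2024) asserts an analogue for actions that are executed after a random delay. We show that this theorem is false as stated, already with two states, two actions and a delay of one step. Its conclusion becomes true when the policy also reads the pending action queue and the delays seen so far. We prove this corrected theorem from one identity for the queue and a one-paragraph induction. The added memory is necessary: with action set $\A$ and constant delay $M$, an optimal agent may need $|\A|^M$ memory states. For deterministic transitions and Markovian delays, however, an optimal action can be chosen from the predicted state and the current delay alone.
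\end{abstract}

\section{Introduction}

Policy search in a Markov decision process (MDP) is usually confined to rules that ignore the past. A theorem of \citet{ds66} justifies this: for every history-dependent policy and initial state, some Markov policy has the same state-action distribution at each time. In remote control and robotics, though, a decision may reach the actuator several steps after it is made. The usual remedy is to append the pending actions to the state, at a cost exponential in the delay. \citet[Thm.~4.2]{valensi24} state that this cost can be avoided, because Markov policies on the original state space remain sufficient under observed random delays. Their argument combines a sample-path formula, an independence lemma and a long expansion over trajectories.

This work starts from the following question: does that theorem have a short proof? As stated it has no proof, because it is false. We therefore do not give a simpler proof of the published statement. We refute it, and then give a short proof of the same conclusion, under the same hypotheses, for a larger class of policies. The obstruction is that the effect of a decision depends on the actions queued before it, and a policy that sees only the current state cannot coordinate with them.

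Our contributions are the following.
\begin{enumerate}
\item We give a two-state counterexample to the published theorem and to its constant-delay predecessor in \citet{derman21} (Theorem~\ref{thm:counter}).
\item We give a short, self-contained proof of the published identity for policies that also read the pending queue and the observed delays. The proof yields equality of returns as well (Theorem~\ref{thm:main}).
\item We show that Markov policies can be strictly suboptimal, and so can every agent whose memory is too small to hold the queue (Theorem~\ref{thm:memory}).
\item For deterministic transitions and Markovian delays, we show that the predicted state and the current delay are the only inputs an optimal policy needs (Theorem~\ref{thm:det}).
\end{enumerate}

\section{Related work}

Replacing a policy by its conditional action distributions is the idea of \citet{ds66}; see also \citet[Thm.~5.5.1]{puterman}. The induction in our proof of Theorem~\ref{thm:main} is theirs, and we write it out in full. \citet[Thm.~5.1]{derman21} apply that construction to the unaugmented state under constant delay, and \citet{valensi24} do so under random delay. We know of no earlier counterexample to either statement. \citet[Sec.~6]{derman21} informally call their algorithm a non-stationary Markov policy, treating its action queue as a form of time dependence. The queue is random, so this departs from their formal definition. Theorem~\ref{thm:main} can be viewed as a precise version of the informal usage.

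It is well known that storing recent actions restores the Markov property \citep{altman92,kats03}; \citet{liotet23} surveys the area. For random delays, \citet{bouteiller21} store a buffer of sent actions together with delay values, and point out that the unaugmented observation is not a Markov state. A buffer that shifts and repeats its last entry appears in \citet{wikman25}. We claim no novelty for augmentation itself. We apply it to the variable-length pending queue that \citet{valensi24} compute inside their algorithm DEZ. This queue has a one-line update that covers both dropped and repeated actions, which is what keeps the proof short.

To avoid augmentation, \citet{walsh09} act on a state predicted by a forward model, which is optimal for deterministic transitions and constant delay. Delayed-Q \citep{derman21} and DEZ follow the same principle. Theorem~\ref{thm:det} extends the deterministic guarantee to random delays.

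\section{Preliminaries}
\label{sec:prelim}

We consider an MDP with finite state space $\St$, finite action space $\A$, transition kernel $P$, reward $r:\St\times\A\to\mathbb{R}$ and discount factor $\gamma\in[0,1)$. If $s_t$ is the state and $a_t$ the action executed at time $t$, then $s_{t+1}\sim P(\cdot|s_t,a_t)$. The return of a policy $\pi$ from $s_0$ is $v^\pi(s_0):=\E^\pi[\sum_{t\ge0}\gamma^t r(s_t,a_t)]$.

In Section~\ref{sec:policies} only, we use the following facts about finite MDPs without delay \citep[Secs.~6.2--6.3]{puterman}. For a function $V$ on states, put
\[
Q_V(s,a):=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').
\]
The iterates of $V\mapsto\max_aQ_V(\cdot,a)$ converge to the optimal value $V^*$, which is a fixed point of this map. A stationary policy that always picks a maximizer of $Q^*:=Q_{V^*}$ is optimal from every state among all history-dependent randomized policies.

\section{Stochastic Execution-Delay MDP}

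We first recall the stochastic execution-delay MDP (SED-MDP) of \citet{valensi24}. We then describe how its pending queue evolves, and finally turn to the process distribution.

\subsection{Effective decision time}

The delays $z=(z_t)_{t\ge0}$ take values in $\{0,\dots,M\}$. They are independent of the initial state and of the randomness used by the transitions and the policy. \citet{valensi24} take them to be i.i.d., but in this section their joint law is arbitrary.

We write $b_t$ for the action \emph{decided} at time $t$, to distinguish it from the action $a_t$ \emph{executed} at time $t$. A policy $\pi\in\HR$ draws $b_t\sim\pi_t(h_t)$, where $h_t:=(s_0,z_0,b_0,\dots,s_t,z_t)$. It is \emph{Markov}, written $\pi\in\MR$, if each $\pi_t(h_t)$ depends only on $s_t$. Decision $k$ arrives at time $k+z_k$, and the environment executes the newest decision that has arrived:
\[
\tau_t:=\max\{k\ge0: k+z_k\le t\},\qquad a_t:=b_{\tau_t}.
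\]
If none has arrived, then $t<M$, the effective decision time $\tau_t$ is undefined, and $a_t$ is a fixed default action $\bar a_t$ under every policy. The history $h_t$ determines $a_0,\dots,a_{t-1}$, so $\HR$ includes the policies that read past executed actions.

We fix $s_0$ and write $\Prob^\pi_z$ for the law of the process given $s_0$ and the whole sequence $z$. By independence, it is obtained by running the process with the delays frozen at $z$.

\subsection{Pending queue}

Let $w_t$ be the infinite word of actions that would be executed at times $t,t+1,\dots$ if no decision were made after time $t$. The \emph{pending queue} $q_t$ consists of its first $z_t$ letters. These are scheduled before decision $t$ arrives, so $q_t$ is a function of $h_t$. In particular, $q_0=\bar a_0\cdots\bar a_{z_0-1}$.

All later letters of $w_t$ equal $b_t$, since decision $t$ is the newest. The first letter of $w_t$ is $a_t$. The next $z_{t+1}$ letters are scheduled before decision $t+1$ arrives, so they form $q_{t+1}$. Hence
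\begin{equation}
\label{eq:queue}
a_t\,q_{t+1}\;=\;\text{the first $1+z_{t+1}$ letters of }\;q_t\,b_t\,b_t\,b_t\cdots.
\end{equation}
We set $x_t:=(s_t,q_t)$. This pair also records the current delay, which is the length of $q_t$.

\medskip\noindent\textbf{Example.} Let $q_t=\mathsf{AB}$ and $b_t=\mathsf{C}$, so that $a_t=\mathsf{A}$. If $z_{t+1}=3$, then $q_{t+1}=\mathsf{BCC}$ and $\mathsf{C}$ is scheduled twice. If $z_{t+1}=0$, then $q_{t+1}$ is empty and both $\mathsf{B}$ and $\mathsf{C}$ are dropped.

\subsection{SED-MDP process distribution}

In our notation, the published theorem reads as follows.

\begin{claim*}[{\citealp[Thm.~4.2]{valensi24}}]
For every $\pi\in\HR$ and $s_0\in\St$, there is $\pi'\in\MR$ such that
\begin{equation}
\label{eq:claim}
\Prob^{\pi'}_z(s_{\tau_t}=s,\ a_t=a)=\Prob^{\pi}_z(s_{\tau_t}=s,\ a_t=a)
\end{equation}
for all $s\in\St$, $a\in\A$, all delay sequences $z$, and all $t$ for which $\tau_t$ is defined.
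\end{claim*}

Two points in that paper are open to interpretation. First, its proof lets $\pi'$ depend on the whole sequence $z$. Second, its Eq.~(2), read literally, draws $a_t\sim\pi_{\tau_t}(h_t)$, so that a Markov rule sees the state $s_t$ at execution instead of the state $s_{\tau_t}$ at decision. We call this the \emph{execution-time reading}. Neither interpretation saves the Claim, as we prove in Appendix~\ref{app:counter}.

\begin{theorem}
\label{thm:counter}
There is a deterministic MDP with two states and two actions, together with $s_0$, $\bar a$ and $\pi\in\HR$, for which the following holds. For every $z$ with $z_0=\dots=z_8=1$, no $\pi'\in\MR$ satisfies \eqref{eq:claim} for all $s,a$ and $1\le t\le8$, even if $\pi'$ is chosen knowing $z$. The same is true under the execution-time reading.
\end{theorem}

Such sequences have positive probability under any i.i.d.\ law that gives mass to the delay $1$. The case $z\equiv1$ also refutes \citet[Thm.~5.1]{derman21}. We do not use the execution-time reading again, since under it the agent acts on undelayed information.

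We now state the corrected theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
For every $\pi\in\HR$ and $s_0\in\St$, there is a policy $\pi'$ whose rule at time $t$ reads only $x_t=(s_t,q_t)$ and $z_0,\dots,z_t$, such that $(x_t,b_t)$ has the same law under $\Prob^{\pi'}_z$ and $\Prob^{\pi}_z$ for all $z$ and $t$. In particular, \eqref{eq:claim} holds for all $s,a,z$ and all $t$ for which $\tau_t$ is defined, and $v^{\pi'}(s_0)=v^\pi(s_0)$.
\end{theorem}

A single $\pi'$ serves all delay sequences, and it never consults a future delay. Some dependence on past delays is forced by the conditioning on $z$ in \eqref{eq:claim}. To see this, take one state, $\A=\{0,1\}$, $M=1$ and a policy with $b_1=z_0$. When $z_1=0$ we have $a_1=z_0$, while $x_1$ carries no information about $z_0$.

\section{Optimal policies}
\label{sec:policies}

In this section the delays form a Markov chain with transition probabilities $\zeta(m'|m)$. This covers constant delays, i.i.d.\ delays, and the random walk used in the experiments of \citet{valensi24}. By \eqref{eq:queue}, $x_t$ is then the state of a finite MDP without delay, with action $b_t$ and reward $r(s_t,a_t)$. We call it the \emph{queue MDP}. Its histories carry the same information as $h_t$, so by Section~\ref{sec:prelim} some stationary rule $b_t=d(s_t,q_t)$ is optimal in $\HR$. We ask whether less information is enough.

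\subsection{Stochastic transitions}

Theorem~\ref{thm:counter} leaves open the possibility that Markov policies attain the optimal return, which is the consequence that \citet{valensi24} draw from the Claim. To rule this out, define a \emph{$K$-state agent} as one that keeps a memory $y_t\in\{1,\dots,K\}$ and draws $(b_t,y_{t+1})$ from a distribution that depends only on $(t,s_t,y_t)$. Markov policies are the case $K=1$. The next result is proved in Appendix~\ref{app:memory}.

\begin{theorem}
\label{thm:memory}
Let $|\A|\ge2$, $M\ge1$ and $\gamma\in(0,1)$. There are an MDP with $2|\A|+1$ states, an initial state and a number $\delta>0$ such that, under constant delay $M$, every $K$-state agent with $K<|\A|^M$ falls short of the optimal return by at least $\delta$.
\end{theorem}

The threshold is exact, since an agent with $|\A|^M$ memory states can store $q_t$ and play $d(s_t,q_t)$.

\subsection{Deterministic transitions}

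Suppose now that $s_{t+1}=\G(s_t,a_t)$ for a function $\G$. The \emph{predicted state} $\hat s_t$ is the state reached from $s_t$ by executing the word $q_t$. With an exact forward model, this is the state from which DEZ starts its tree search. Appendix~\ref{app:det} proves the following.

\begin{theorem}
\label{thm:det}
If the transitions are deterministic and the delays form a Markov chain, then there is a map $d:\St\times\{0,\dots,M\}\to\A$ such that the policy $b_t=d(\hat s_t,z_t)$ is optimal in $\HR$, for every initial state and all default actions.
\end{theorem}

The agent still stores the queue in order to compute $\hat s_t$. However, the rule to be learned has only $(M+1)|\St|$ possible inputs.

\section{Discussion}

Under execution delay, Markov policies on the original state space need not reproduce the distributions of history-dependent policies, and need not attain the optimal return. Once the pending queue is counted as part of the state, the argument of \citet{ds66} applies directly. It needs no sample-path formula, no independence lemma and no case analysis on the delay.

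Our counterexamples do not affect the empirical results for DEZ, which uses the queue through its forward model. Theorem~\ref{thm:det} supports that design in deterministic environments, provided the policy also receives the current delay. It does not say that the training procedure of DEZ finds the optimal rule. It would be useful to bound the loss of such rules under random delays when the transitions are only nearly deterministic.

\appendix
\section*{Appendix}

\section{Process distribution}

\subsection{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

\begin{proof}
Let $\St=\A=\{0,1\}$, $s_0=\bar a_0=0$ and $s_{t+1}=s_t\oplus a_t$, where $\oplus$ is addition modulo $2$. For $1\le t\le8$ we have $\tau_t=t-1$. Let $\pi_0$ toss a fair coin $U$, let $\pi_1$ and $\pi_3$ output $0$, and let every other rule output the state $s_2$ recorded in the history. Under either reading, the process is
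\[
\begin{array}{c|cccccccc}
t   &0&1&2&3&4&5&6&7\\ \hline
s_t &0&0&U&U&0&0&U&0\\
a_t &0&U&0&U&0&U&U&U
\end{array}
\]
Suppose $\pi'\in\MR$ gives $(s_{t-1},a_t)$ the same law as $\pi$ for $t=5,6,7,8$. Then, under $\Prob^{\pi'}_z$,
\[
s_4=s_5=s_7=0\ \text{ and }\ a_7=s_6\ \text{ almost surely},\qquad
\text{and each of } a_5,\ a_6,\ s_6\text{ is a fair bit.}
\]
Since $s_4=s_5=0$, the actions $a_5=b_4$ and $a_6=b_5$ are independent draws from $\pi'_4(0)$ and $\pi'_5(0)$. So $s_7=s_5\oplus a_5\oplus a_6$ is a fair bit, which contradicts $s_7=0$.

Under the execution-time reading, $a_7$ is instead drawn from $\pi'_6(s_7)=\pi'_6(0)$. It is then independent of the fair bit $s_6$, which contradicts $a_7=s_6$.
\end{proof}

The example also locates an error in the published proof. In the case $z_t>0$, \citet[Appx.~A.2]{valensi24} take $a_t$ to be independent of $s_t$ given $s_0$. Although $a_t$ is decided before $s_t$ is observed, both depend on the earlier history. In the table, $s_6=a_6=U$.

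\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Define
\[
\pi'_t(x,z_0,\dots,z_t)(b):=\Prob^\pi_z(b_t=b\mid x_t=x),
\]
using the uniform distribution when $\Prob^\pi_z(x_t=x)=0$. This is well defined because the law of $(h_t,b_t)$ under $\Prob^\pi_z$ involves only $z_0,\dots,z_t$.

Fix $z$ and argue by induction on $t$. The pair $x_0$ is the same constant under both policies. If $x_t$ has the same law under both, then so does $(x_t,b_t)$, by the definition of $\pi'$. By \eqref{eq:queue}, $(x_t,b_t)$ determines $a_t$ and $q_{t+1}$, and $s_{t+1}$ is then drawn from $P(\cdot|s_t,a_t)$. Neither step involves the policy, so $x_{t+1}$ has the same law under both. This completes the induction.

With $z$ fixed, $k:=\tau_t$ is a constant and $(s_{\tau_t},a_t)=(s_k,b_k)$, which gives \eqref{eq:claim}. Likewise, $(s_t,a_t)$ is a function of $(x_t,b_t)$, so the expected rewards agree at every time. Taking the discounted sum and averaging over $z$ gives $v^{\pi'}(s_0)=v^\pi(s_0)$.
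\end{proof}

\section{Optimal policies}

Below, $Q_V$, $V^*$ and $Q^*$ refer to the queue MDP.

\subsection{Proof of Theorem~\ref{thm:memory}}
\label{app:memory}

\begin{proof}
We build an MDP in which an optimal agent must read $M$ symbols and then recite them.

\medskip\noindent\textbf{The MDP.} For each $u\in\A$ there is a \emph{cue} $c_u$ and an absorbing \emph{trap} $g_u$. There is also a blank state $*$, and $s_0=*$. The reward is $r(s,a)=1$ if $s=g_a$, and $0$ otherwise. Outside the traps, define the \emph{hint} by $\eta(c_u,a):=u$ and $\eta(*,a):=a$. Put $\varepsilon:=(1-\gamma)/4$ and $p:=\varepsilon/(|\A|+1)$. Executing $a$ in a non-trap state $s$ leads to $g_{\eta(s,a)}$ with probability $1-\varepsilon$, and to each non-trap state with probability $p$. The agent makes a \emph{mistake} at time $t$ if $s_t$ is not a trap and $b_t\neq\eta(s_t,a_t)$.

\medskip\noindent\textbf{The cost of a mistake.} Let $x=(s,aq)$, where $s$ is not a trap, $a\in\A$ and $q\in\A^{M-1}$. Let $u:=\eta(s,a)$ and $b\ne u$. Then
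\[
Q^*(x,u)-Q^*(x,b)=\gamma\sum_{s'}P(s'|s,a)\,\big[V^*(s',qu)-V^*(s',qb)\big].
\]
For $s'=g_u$, the bracket equals $\gamma^{M-1}$. For any other $s'$ it is at least $-\gamma^{M-1}/(1-\gamma)$, because $(s',q)$ determines the first $M-1$ expected rewards and all rewards lie in $[0,1]$. Therefore
\[
V^*(x)-Q^*(x,b)\ \ge\ \gamma^M\Big(1-\varepsilon-\frac{\varepsilon}{1-\gamma}\Big)\ \ge\ \frac{\gamma^M}{2}.
\]
For any agent, $\E[Q^*(x_t,b_t)]=\E[r(s_t,a_t)+\gamma V^*(x_{t+1})]$. By telescoping, and since $V^*\ge Q^*$ pointwise, its return $v$ satisfies
\begin{equation}
\label{eq:gap}
V^*(x_0)-v=\sum_{t\ge0}\gamma^t\,\E\big[V^*(x_t)-Q^*(x_t,b_t)\big]\ \ge\ \frac{\gamma^{3M}}{2}\,\Prob(F),
\end{equation}
where $F$ is the event of a mistake at one of the times $1,\dots,2M$.

\medskip\noindent\textbf{The probability of a mistake.} For a word $\mathbf u=u_1\cdots u_M\in\A^M$, consider the event
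\[
E_{\mathbf u}:=\big\{(s_1,\dots,s_{2M})=(c_{u_1},\dots,c_{u_M},*,\dots,*)\big\}.
\]
Each transition along this path has probability $p$, whatever the action. So $\Prob(E_{\mathbf u})=p^{2M}$, and conditioning on $E_{\mathbf u}$ amounts to running the agent on this fixed state sequence. On $E_{\mathbf u}\setminus F$ we have $b_j=u_j$, and hence $b_{M+j}=a_{M+j}=b_j=u_j$, for $1\le j\le M$.

Let $\nu_y$ be the law of the word $b_{M+1}\cdots b_{2M}$ when the agent has memory $y$ at time $M+1$ and sees only blanks from then on. It does not depend on $\mathbf u$. Thus
\[
\sum_{\mathbf u}\Prob(F^c\mid E_{\mathbf u})\ \le\ \sum_{\mathbf u}\sum_{y=1}^K\nu_y(\mathbf u)\ =\ K.
\]
The events $E_{\mathbf u}$ are disjoint, so $\Prob(F)\ge p^{2M}(|\A|^M-K)\ge p^{2M}$. By \eqref{eq:gap}, the theorem holds with $\delta:=\gamma^{3M}p^{2M}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\label{app:det}

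\begin{proof}
Take $x=(s,q)$ with $q$ of length $m$, and a decision $b$. Write $q\,b\,b\cdots=\alpha_0\alpha_1\alpha_2\cdots$, and set $\sigma_0:=s$ and $\sigma_{i+1}:=\G(\sigma_i,\alpha_i)$. The predicted state is $\sigma_m$. Call a function $V$ \emph{additive} if there are functions $\phi_{m,i}$ and $\phi_m$ such that, for all $x$,
\[
V(x)=\sum_{i<m}\phi_{m,i}(\sigma_i,\alpha_i)+\phi_m(\sigma_m).
\]
By \eqref{eq:queue},
\[
Q_V(x,b)=r(\sigma_0,\alpha_0)+\gamma\sum_{m'=0}^M\zeta(m'|m)\,V(\sigma_1,\ \alpha_1\cdots\alpha_{m'}).
\]
If $V$ is additive, the right side expands into finitely many terms, each depending only on $m$ and a single pair $(\sigma_i,\alpha_i)$. For $i\ge m$, this pair is a function of $(\sigma_m,b)$. Collecting terms gives functions $\psi_{m,i}$ and $\psi_m$ with
\begin{equation}
\label{eq:split}
Q_V(x,b)=\sum_{i<m}\psi_{m,i}(\sigma_i,\alpha_i)+\psi_m(\sigma_m,b).
\end{equation}
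Only the last term involves $b$, so $\max_bQ_V(\cdot,b)$ is additive too.

The additive functions form a linear subspace of a finite-dimensional space, and hence a closed set. Value iteration from $V=0$ therefore shows that $V^*$ is additive, so $Q^*$ has the form \eqref{eq:split}. Choose $d(\sigma,m)\in\arg\max_b\psi_m(\sigma,b)$. Then $d(\hat s_t,z_t)$ maximizes $Q^*(x_t,\cdot)$, so this policy is optimal from every $x_0$.
\end{proof}

\end{document}
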